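# The Exact Throughput Cost of Adaptive Policy Reuse in Wireless Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Policy reuse lets a wireless scheduler draw one of several expert rules in every slot, with probabilities that are learned online. We ask how much of the capacity region remains guaranteed when every rule in the pool is throughput-optimal. For $N$ weighted MaxWeight rules whose weights differ by at most a factor $R$, the standard drift argument guarantees the fraction $1/R$. We prove that the exact worst-case fraction, over all adaptive reuse probabilities and time-varying channels, is
$$\Gamma(N,R)=\frac{W\big(1/(e(N-1))\big)}{W\big(R/(e(N-1))\big)},$$
where $W$ is the Lambert function. This fraction has order $1/(N\ln(1+R/N))$, and that order is tight even on a channel that never changes. We also find the exact fraction for frozen probabilities, which always exceeds $1/N$. Thus a frozen mixture of two rules keeps more than half of the capacity region, whereas an adaptive one can keep an arbitrarily small part. Stability follows from a non-quadratic Lyapunov function built from the prices of a concave allocation problem. The converse follows from a recursive construction with many time scales.

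**Index Terms**—Policy reuse, MaxWeight scheduling, queue stability, common Lyapunov function, wireless resource allocation.

## I. Introduction

A wireless scheduler must keep its queues stable before it can meet any delay target. This requirement also applies while the scheduler is learning, because backlog created during training has to be served later.

Queue-aware rules meet the requirement without training. MaxWeight stabilizes every arrival rate inside the capacity region [2], and it does so for any fixed positive user weights [3]. The weights distribute delay among users, so rules tuned for different deployments can be very different and still all be throughput-optimal.

Policy reuse [4] combines such rules by drawing one at random in each slot. The Fused-CPRO method of Liu, Zhou and Wang [1] learns the drawing probabilities together with a new policy. It names MaxWeight among the domain-knowledge rules that can provide a reliable fallback. Its convergence theorem assumes a compact state space, uniform mixing and a feasible initial mixture. With unbounded queues, an earlier question arises: *if every reused rule is throughput-optimal, what load can the system carry while the reuse probabilities move?*

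We answer this question for weighted MaxWeight priors. The contributions are as follows.

- **The exact threshold for adaptive reuse:** Every adaptation rule is stable at loads below $\Gamma(N,R)$, for any number of users, and no larger constant has this property. The best earlier guarantee known to us is $1/R$, which follows from imperfect scheduling [5]. For fixed $N$, the true guarantee decays only as $1/\ln R$.
- **The exact threshold for frozen reuse:** For fixed probabilities, the threshold is the Perron root of an explicit $N\times N$ matrix. Comparing the two thresholds separates the cost of randomizing from the cost of adapting.
- **Order-tightness without fading:** The logarithmic loss already occurs with one fixed set of rate vectors. Both adaptive counterexamples work under the diminishing-step probability update of [1].

Section II formulates the problem, and Section III describes the reuse schemes and related results. Section IV gives the analysis, Section V evaluates the thresholds, and Section VI concludes. Complete proofs are in the appendices.

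## II. Throughput Formulation for Policy Reuse

### A. Queueing Model

A scheduler serves $K$ users in slots $t=t_0,t_0+1,\ldots$, starting from a deterministic backlog. In slot $t$ it selects a rate vector $S(t)$ from a finite nonempty set $\mathcal S(t)\subset[0,B]^K$. The arrivals are $A(t)\in[0,B]^K$, and
$$Q(t+1)=[Q(t)+A(t)-S(t)]^+ .$$
Let $\mathcal F_t$ be the history before slot $t$. Vector inequalities are componentwise, and $\|\cdot\|$ is the maximum norm.

The system has *load at most* $\ell$ if there is a fixed $\lambda>0$ such that, for all $t$ and all $v\ge0$,
$$\mathbb E[A(t)\mid\mathcal F_t]=\lambda,\qquad \mathbb E\Big[\max_{s\in\mathcal S(t)}v^Ts\,\Big|\,\mathcal F_t\Big]\ge \frac{v^T\lambda}{\ell}.\tag{1}$$
For i.i.d. fading, this says that $\lambda/\ell$ lies in the capacity region. It also covers every time-varying channel that supports $\lambda/\ell$ in each slot. We call the channel *static* if $\mathcal S(t)$ is one fixed set.

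### B. MaxWeight Priors

There are $N\ge2$ priors. Prior $n$ has a positive weight vector $w_n$ and proposes
$$S^n(t)\in\arg\max_{s\in\mathcal S(t)}\sum_k w_{nk}Q_k(t)s_k,$$
with any fixed tie-breaking rule. The pool has *spread at most* $R>1$ if $w_{mk}\le Rw_{nk}$ for all $m,n,k$. Each prior, used alone, is stable at every load below one.

### C. Throughput Threshold

A system is *stable* if, from every initial backlog, $\sup_t\mathbb E\,e^{\eta\|Q(t)\|}<\infty$ for some $\eta>0$. The *threshold* of a class of systems is the supremum of those $\ell$ for which every member with load at most $\ell$ is stable. All classes below have $N$ priors, spread at most $R$, and arbitrary $K$ and $B$.

Our counterexamples are unstable in a strong sense. For any bounded i.i.d. arrivals with the prescribed mean, there is an initial backlog from which $\liminf_t\|Q(t)\|/t>0$ with probability at least $1/2$.

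## III. Reuse Schemes

### A. Frozen and Adaptive Reuse

The scheduler holds an $\mathcal F_t$-measurable probability vector $\rho(t)$. It draws $n(t)\sim\rho(t)$, conditionally independently of $(A(t),\mathcal S(t))$, and uses $S(t)=S^{n(t)}(t)$.

Reuse is *frozen* if $\rho(t)\equiv\rho$, and *adaptive* if $\rho(t)$ is unrestricted. The adaptive counterexamples need only the smoothed update of [1]:
$$\rho(t+1)=(1-\beta_t)\rho(t)+\beta_t\bar\rho(t),\qquad \beta t^{-\kappa}\le\beta_t\le1 .\tag{2}$$
Here $\beta\in(0,1]$, $\kappa\in[0,1)$ and the deterministic steps $\beta_t$ may be prescribed arbitrarily. In particular, $\beta_t=\beta(t-t_0+1)^{-\kappa}$ is allowed. Our targets $\bar\rho(t)$ will be deterministic unit vectors.

### B. Relation to Prior Scheduling and Policy Reuse Results

The closest guarantee comes from imperfect scheduling [5], in which attaining a fraction of the maximum weight secures that fraction of the capacity region. With reference weights $\max_n w_{nk}$, every prior attains the fraction $1/R$. This argument makes no use of the size of the pool.

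Zaki et al. [6] learn per-slot mixtures of controllers and show that a mixture of unstable schedulers can be stable. The opposite effect, that switching among good components can be harmful, is familiar from switched systems [7] and Parrondo games [8]. Growing oscillations in underloaded queueing systems go back to Kumar and Seidman [9].

A single MaxWeight rule has been analyzed under adversarial channels [10] and, recently, under conditional load assumptions similar to (1) [11]. It can be unstable when traffic is routed between queues [12]. Our systems are single-hop, so the loss comes entirely from reuse. We know of no earlier determination of either threshold.

## IV. Stability and Throughput Analysis

### A. Normalization and Technical Challenges

Divide the backlog, arrivals and rates of user $k$ by $\lambda_k$, and multiply $w_{nk}$ by $\lambda_k^2$. Decisions and spread are unchanged, so we assume $\lambda=\mathbf 1$ from now on. For $x\ge0$ with $x\ne0$, define the probability vector $\sigma_n(x)$ by
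$$\sigma_{nk}(x)=w_{nk}x_k/(w_n^Tx).$$
Prior $n$ maximizes $\sigma_n(Q)^Ts$. By (1), whenever $Q(t)\ne0$,
$$\mathbb E\big[\sigma_n(Q(t))^TS^n(t)\mid\mathcal F_t\big]\ge1/\ell .\tag{3}$$

Let $C$ be the $N\times N$ matrix with diagonal entries $1$ and all other entries $1/R$. We say that user $k$ has *class* $m$ and *scale* $a>0$ if $w_{nk}=aC_{nm}$ for every $n$. Any collection of such users has spread at most $R$.

There are two difficulties.

- **No shared quadratic potential:** Each prior decreases its own quadratic function and may increase those of the others. A single function must work for all priors, with no loss depending on $K$.
- **Nested time scales:** Small queues with large weights can absorb the service that a prior would otherwise give to large queues. The same effect can recur while the small queues are being served.

### B. Throughput of Frozen Reuse

**Theorem 1 (Frozen Reuse).** *Fix a probability vector $\rho>0$. The threshold of frozen reuse is the Perron root $\Lambda$ of $\operatorname{diag}(\rho)C$. It is unchanged if only static channels with $N$ users are allowed. In particular, $\Lambda>\max_n\rho_n$, and uniform probabilities give $\Lambda=\frac1N+\frac{N-1}{NR}$.*

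*Proof sketch.* The Perron vector supplies both the coefficients of a quadratic Lyapunov function and the weights of a matching example. Appendix B gives the proof.

### C. A Lyapunov Function Shared by All Priors

Let $W$ be the inverse of $z\mapsto ze^z$ on $[0,\infty)$. Put $M=N-1$ and
$$\omega=W\Big(\frac1{eM}\Big),\quad \nu=W\Big(\frac R{eM}\Big),\quad \Gamma=\frac\omega\nu,\quad p=\frac{1+\omega}{1+\nu},\quad \tau=e^{1+\nu}.$$
Note that $0<p<1$. The first inequality below yields stability, and the second yields the converse.

**Lemma 1 (Saddle Inequalities).** *For all positive $u\in\mathbb R^N$, all $n$, and all $r>0$,*
$$p\,u_n^{p-1}(Cu)_n\ge\Gamma\sum_m u_m^p,\tag{4}$$
$$r\,(1+M\tau/R)\le\Gamma\,(1+M\tau^r).\tag{5}$$

Both are tangent-line bounds, proved in Appendix A.

**Lemma 2 (Common Lyapunov Function).** *For every pool of spread at most $R$, there are $d_0>0$ and a Lipschitz function $V$ on $\mathbb R_+^K$, homogeneous of degree one and positive off the origin, such that almost everywhere*
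$$\mathbf 1^T\nabla V(x)\ge d_0,\qquad \nabla V(x)\ge\Gamma\,\big(\mathbf 1^T\nabla V(x)\big)\,\sigma_n(x)\quad\text{for all }n.\tag{6}$$

*Proof sketch.* Regard the backlogs as goods and divide them among the priors to maximize a concave welfare. The resulting prices fall when any backlog grows. This is the resource monotonicity of Segal-Halevi and Sziklai [13, Thm. 4.5]. We then integrate backlog times price along the best monotone path, in the spirit of Willems' available storage [14]. Monotonicity bounds the growth of this integral under arrivals, and (4) bounds its decrease under service. Appendix C gives the proof.

### D. Self-Sustaining Backlog Cycles

**Lemma 3 (Periodic Fluid Path).** *For every $\gamma>\Gamma$, there is a finite set of users, with spread at most $R$, that admits a continuous periodic path $x(v)\ge0$ with the following properties. The path never equals the zero vector. A period splits into finitely many intervals, on each of which there are a constant index $n(v)$ and a constant vector $s(v)\ge0$ with*
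$$\dot x=\mathbf 1-s,\qquad \sigma_{n(v)}(x(v))^Ts(v)\ge1/\gamma .\tag{7}$$

*Proof sketch.* We measure how little service a set of slow queues can receive when faster queues are added. Adding one queue gives a recursive inequality for this quantity. By (5), the recursion drives it to zero whenever $\gamma>\Gamma$. Appendix D gives the proof.

### E. Throughput of Adaptive Reuse

**Theorem 2 (Exact Threshold).** *The threshold of adaptive reuse is*
$$\Gamma=\frac{W\big(1/(e(N-1))\big)}{W\big(R/(e(N-1))\big)} .$$
*For every $\ell>\Gamma$, instability occurs under (2) on a deterministic channel that offers at most two rate vectors per slot, one of which is always $\mathbf 1/\ell$.*

*Proof sketch.* By (3) and (6), a smoothed version of $V$ has negative drift under every prior when $\ell<\Gamma$. For $\ell>\Gamma$, we stretch the cycle of Lemma 3 into a linearly growing path. By (7), the active prior prefers to follow this path rather than use $\mathbf 1/\ell$. Appendix E gives the proof.

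**Theorem 3 (Static Channels).** *Let $\Gamma_{\rm st}$ be the threshold of adaptive reuse over static channels. If $R\ge25^JN$ for an integer $J\ge1$, then $\Gamma_{\rm st}\le20/(NJ)$, even under (2). Consequently, there are universal constants $c_1,c_2>0$ such that, for all $N\ge2$ and $R>1$,*
$$\frac{c_1}{N\ln(1+R/N)}\le\Gamma\le\Gamma_{\rm st}\le\frac{c_2}{N\ln(1+R/N)} .$$

*Proof sketch.* Each prior works through its own list of $J$ users in order. The priors take turns for geometrically growing periods, and no prior finishes its list during its turn. Appendix F gives the proof.

**Remark 1 (Safeguards).** Suppose that an arbitrary additional policy, such as the learned target policy of [1], is drawn with probability at most $\rho_0$. The drift bound in Appendix E then gives stability for $\ell<(1-\rho_0)\Gamma$, since service never increases the Lyapunov function. If every prior keeps probability at least $\underline\rho$, Appendix B with $a=\mathbf 1$ gives stability for $\ell<\underline\rho\,(1+M/R)$. A probability floor therefore prevents the guarantee from vanishing as $R$ grows.

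**Remark 2 (Scope).** The converses choose the targets in (2) unfavorably. They show that throughput-optimal priors and diminishing steps do not by themselves ensure stability. They do not show that the actor of [1] generates these targets, and they do not contradict its convergence theorem.

## V. Numerical Results

Table I evaluates the formulas for two priors. No simulation is involved.

**Table I. Guaranteed fraction of the capacity region for $N=2$.**

| Spread $R$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Frozen uniform reuse (exact) | 0.750 | 0.550 | 0.505 | 0.5005 |
| Adaptive reuse (exact) | 0.601 | 0.241 | 0.106 | 0.063 |
| Imperfect-scheduling bound | 0.500 | 0.100 | 0.010 | 0.001 |

For fixed $N$, we have $\Gamma\sim\omega/\ln R$ as $R\to\infty$, with $\omega\approx0.278$ when $N=2$. For fixed $R$, we have $\Gamma\to1/R$ as $N\to\infty$. The classical bound is therefore the limit of an infinite pool.

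## VI. Conclusion

We determined the exact worst-case throughput of both frozen and adaptive reuse of weighted MaxWeight rules. Freezing the probabilities keeps more than $1/N$ of the capacity region. Adapting them can cost a further factor that is logarithmic in the spread of the weights, and no more. For static channels, and hence for i.i.d. fading, we determined the adaptive threshold only up to a universal constant. Its exact value in those classes remains open.

## Appendix A: Technical Bounds

We use the following consequence of Hajek's theorem [15, Thm. 2.3].

**Drift criterion.** *Let $Z_t\ge0$ be adapted, with a deterministic initial value and uniformly bounded increments. Suppose that $\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\le-\epsilon<0$ whenever $Z_t$ exceeds a fixed level. Then $\sup_t\mathbb E\,e^{\eta Z_t}<\infty$ for some $\eta>0$.*

*Proof of Lemma 1.* The definitions give $\omega e^{1+\omega}=1/M$ and $\nu e^{1+\nu}=R/M$. Hence
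$$M\tau^p=1/\omega,\qquad M\tau/R=1/\nu,\qquad \Gamma\tau^{p-1}=1/R .$$
In (4), we may assume $u_n=1$ by homogeneity. Concavity gives $u_m^p\le(1-p)\tau^p+p\tau^{p-1}u_m$, so
$$\Gamma\sum_mu_m^p\le\frac{\omega+1-p}{\nu}+\frac pR\sum_{m\ne n}u_m=p\,(Cu)_n .$$
The last step uses $1+\omega=p(1+\nu)$.

Multiply (5) by $\nu$ and put $z=r(1+\nu)$. It becomes $z\le\omega+e^{z-1-\omega}$, which follows from $e^y\ge1+y$. ∎

**Lemma 4 (Tracking).** *Let $n^*(t)$ be a deterministic index sequence with a uniformly bounded number of changes in each interval $[T,2T]$. Run (2) with $\bar\rho(t)=\mathbf e_{n^*(t)}$, and let the arrivals be bounded and i.i.d. with mean $\mathbf 1$. Call slot $t$ regular if $n(t)=n^*(t)$. For each $\zeta>0$, with probability tending to one as $t_0\to\infty$, all $t\ge t_0$ satisfy*
$$\Big\|\sum_{i=t_0}^{t-1}(A(i)-\mathbf 1)\Big\|\le\zeta t,\qquad \#\{i\in[t_0,t):i\text{ is irregular}\}\le\zeta t .\tag{8}$$

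*Proof.* The first bound follows from the strong law of large numbers.

For the second, let $d_t=1-\rho_{n^*(t)}(t)$ be the probability that slot $t$ is irregular. By (2),
$$\beta_td_t\le d_t-d_{t+1}+\mathbb 1\{n^*(t+1)\ne n^*(t)\}.$$
Summing over $[T,2T)$ gives $\sum\beta_td_t=O(1)$, so $\sum_{T\le t<2T}d_t/t=O(T^{\kappa-1})$. Summing over $T=2^jt_0$ shows that $\sum_{i\text{ irregular}}1/i$ has mean $O(t_0^{\kappa-1})$. By Markov's inequality, this sum is at most $\zeta$ with probability tending to one. That implies the second bound. ∎

## Appendix B: Proof of Theorem 1

Let $a>0$ be the Perron vector, so that $\rho_m(Ca)_m=\Lambda a_m$. Since $(Ca)_m>a_m$, we have $\Lambda>\rho_m$. For uniform $\rho$, the vector $a=\mathbf 1$ gives the stated value.

*Stability.* Let $\ell<\Lambda$. Put $\bar w=\sum_na_nw_n$ and $Z_t^2=\sum_k\bar w_kQ_k(t)^2$. The spread condition gives $\bar w\ge(Ca)_mw_m$ for every $m$. By (3),
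$$\begin{aligned}\mathbb E[Z_{t+1}^2-Z_t^2\mid\mathcal F_t]&\le O(1)+2\bar w^TQ-\frac2\ell\sum_m\rho_m(Ca)_m\,w_m^TQ\\&=O(1)-2(\Lambda/\ell-1)\,\bar w^TQ .\end{aligned}$$
Also $Z_{t+1}-Z_t\le(Z_{t+1}^2-Z_t^2)/(2Z_t)$, and $\bar w^TQ/Z_t$ is bounded away from zero. The drift criterion applies.

*Converse.* Let $\ell>\Lambda$, and choose $\epsilon>0$ with $(1-\epsilon)/\Lambda>1/\ell$. For each $m$, take one user of class $m$ and scale $a_m$. The static rate set consists of $\mathbf 1/\ell$ and the vectors $s^m=(1-\epsilon)\mathbf e_m/\rho_m$.

At $Q=\mathbf 1$, prior $n$ gives $\mathbf 1/\ell$ the score $(Ca)_n/\ell$. It gives $s^m$ the score $(1-\epsilon)C_{nm}(Ca)_m/\Lambda$. Since $(Ca)_m<R(Ca)_n$, the unique maximizer is $s^n$. This remains true in an open cone around $\mathbf 1$.

Start from $\epsilon t_0\mathbf 1$. The random walk with increments $A(t)-s^{n(t)}$ has mean increment $\epsilon\mathbf 1$. For any $\zeta>0$, it stays within $\zeta t$ of $\epsilon t\mathbf 1$ forever, with probability tending to one as $t_0\to\infty$. For small $\zeta$, it then stays positive and inside the cone, and hence equals $Q(t)$. ∎

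## Appendix C: Proof of Lemma 2

### A. Welfare and Prices

For $x\in\mathbb R_+^K$, define
$$G(x)=\max\Big\{\sum_nu_n^p:\ u_n=\sum_kw_{nk}y_{nk},\ \ y\ge0,\ \ \sum_ny_{nk}=x_k\ \ \forall k\Big\}.$$
This function is continuous, nondecreasing and homogeneous of degree $p$.

Let $x\neq0$. The optimal vector $u=u(x)$ is unique by strict concavity, and it is continuous in $x$ by the maximum theorem. It is positive because $z^p$ has infinite slope at zero. Define the prices
$$g_k(x)=\max_n\,p\,w_{nk}u_n^{p-1}.$$
Optimality forces $n$ to attain this maximum whenever $y_{nk}>0$. Hence $g(x)^Tx=pG(x)$. We need three further properties.

*(a) Chain rule.* For $u'=u(x')$, concavity gives
$$G(x')-G(x)\le\sum_npu_n^{p-1}(u_n'-u_n)\le g(x)^T(x'-x).$$
Exchanging $x$ and $x'$, and using the continuity of $g$, we obtain $dG=g^Tdx$ along Lipschitz paths away from the origin.

*(b) If $0\neq x\le x'$, then $g(x')\le g(x)$.* We include a direct proof of this case of [13]. Let $y$ and $y'$ be optimal for $x$ and $x'$. It suffices to show that $\mathcal I=\{n:u_n'<u_n\}$ is empty.

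Suppose otherwise, and let $\mathcal J$ be the set of $k$ such that $y_{nk}>0$ for some $n\in\mathcal I$. For $k\in\mathcal J$, that index $n$ shows that $g_k(x')>g_k(x)$. For $m\notin\mathcal I$, we then have
$$pw_{mk}(u_m')^{p-1}\le g_k(x)<g_k(x'),$$
so $y'_{mk}=0$. Thus $y'$ gives all of each good in $\mathcal J$ to $\mathcal I$.

Since $x'\ge x$, these goods can be redistributed so that each $n\in\mathcal I$ receives at least $y_{nk}$ of each. Its utility then rises from $u_n'$ to at least $u_n$, and the other utilities are unchanged. This contradicts the optimality of $y'$.

*(c) For all $n$ and $k$, $x_kg_k(x)\ge\Gamma G(x)\sigma_{nk}(x)$.* The spread condition gives
$$w_n^Tx=\sum_{m,k}w_{nk}y_{mk}\ge(Cu)_n.$$
By (4), $g_k(x)\ge pw_{nk}u_n^{p-1}\ge\Gamma G(x)w_{nk}/(w_n^Tx)$.

### B. The Storage Function

Put $f_k(x)=x_kg_k(x)$ and $f(0)=0$. Then $f$ is nonnegative, continuous and homogeneous of degree $p$, with $\mathbf 1^Tf=pG$. Define
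$$L(x)=\sup_z\int f(z)^Tdz,$$
where $z$ ranges over coordinatewise nondecreasing Lipschitz paths from $0$ to $x$. The function $L$ is finite, nondecreasing, positive off the origin and homogeneous of degree $1+p$.

The key estimate is that, for $\epsilon>0$,
$$L(x+\epsilon\mathbf 1)\le L(x)+\epsilon\,G(x+\epsilon\mathbf 1).\tag{9}$$
To prove it, take a path $z$ to $x+\epsilon\mathbf 1$. Then $\tilde z=[z-\epsilon\mathbf 1]^+$ is a path to $x$, and $z_k\le\tilde z_k+\epsilon$. Where $\tilde z_k>0$, we have $d\tilde z_k=dz_k$, and (b) gives $g_k(z)\le g_k(\tilde z)$. Therefore, wherever $z\neq0$,
$$f_k(z)\,dz_k\le f_k(\tilde z)\,d\tilde z_k+\epsilon\,g_k(z)\,dz_k .$$
Summing over $k$, integrating and applying (a) proves (9).

Monotonicity and (9) show that $L$ is locally Lipschitz, and hence differentiable almost everywhere. At an interior point of differentiability, (9) gives $\mathbf 1^T\nabla L\le G$. Extending paths in the direction $\mathbf e_k$ gives $\partial_kL\ge f_k$. Together with (c), these yield
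$$pG\le\mathbf 1^T\nabla L\le G,\qquad \nabla L\ge\Gamma(\mathbf 1^T\nabla L)\,\sigma_n .$$

Set $V=L^{1/(1+p)}$. The ratio $G/L^{p/(1+p)}$ is continuous, positive and homogeneous of degree zero off the origin. Hence $\nabla V\ge0$, and $\mathbf 1^T\nabla V$ lies between two positive constants. So $V$ is Lipschitz and satisfies (6). ∎

## Appendix D: Proof of Lemma 3

### A. Blocks

Fix $\gamma>\Gamma$. For $X\in\mathbb R_+^N$ and a class $m$, an *$(X,m)$-block* of length $T$ consists of:

- finitely many users, each with a class and a scale;
- step functions $n(v)$, $s(v)\ge0$ and $Y(v)\ge0$ on $[0,T]$, with finitely many steps.

We require that $x(v)=\int_0^v(\mathbf 1-s)$ be nonnegative, that $x(T)=0$, and that at all times, with $n=n(v)$,
$$\gamma\Big(C_{nm}Y+\sum_kw_{nk}x_ks_k\Big)\ge(CX)_n+\sum_kw_{nk}x_k .\tag{10}$$
Here $X_j$ represents the weighted backlog of slower class-$j$ users outside the block, and $Y$ represents weighted service to those of class $m$.

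The *cost* of a block is $T^{-1}\int_0^TY$. Let $P_m(X)$ be the infimum of the costs. Four facts follow from the definition.

1. $P_m(X)\le(CX)_m/\gamma$, by taking no users and $n\equiv m$.
2. $P_m$ is nondecreasing in $X$.
3. Every cost above $P_m(X)$ is attained, by adding a constant to $Y$.
4. A block can be given any length without changing its cost. Multiply times and backlogs by a common factor, and divide the scales by it.

### B. Adding One User

Let $X'=X+\delta\mathbf e_j$ with $\delta>0$. We claim that
$$P_m(X)\le(1-\delta/\theta)\,P_m(X')\qquad\text{if }\theta\ge P_j(X')\text{ and }\theta>\delta .\tag{11}$$
By taking limits, we may assume $\theta>P_j(X')$. Take an $(X',j)$-block of cost $\theta$ and an $(X',m)$-block of cost $\alpha>P_m(X')$, on disjoint sets of users. While one of these blocks is not running, hold its users at zero with $s_k=1$.

Add a user $*$ of class $j$ and scale $\delta$. Fix $\eta\in(0,1/2)$ and put $\phi=(1-2\eta)\delta/\theta$. The new block has three stages.

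1. *Fill.* For time $1-\eta$, use $s_*=0$, $n=m$ and $Y=(CX')_m/\gamma$.
2. *Repeat the following cycle $H$ times.* Run the $(X',j)$-block with length $\phi\eta$. Writing $Y'$ for its outside service, set $s_*=Y'/((1-2\eta)\delta)$ and $Y=0$. Then run the $(X',m)$-block with length $(1-\phi)\eta$, with its own $Y$ and with $s_*=0$.
3. *Empty.* Repeat stage 1 with $s_*=2$.

In each cycle, user $*$ receives arrivals $\eta$ and service $\phi\eta\theta/((1-2\eta)\delta)=\eta$. Thus $x_*\in[1-2\eta,1]$ throughout stage 2, and $x_*$ ends stage 3 at zero.

We now verify (10). Since $x_*\le1$, we always have $(CX)_n+\delta C_{nj}x_*\le(CX')_n$. This settles stages 1 and 3 and the second part of each cycle. In the first part of a cycle, we also have $\delta C_{nj}x_*s_*\ge C_{nj}Y'$. So service to $*$ replaces the outside service of the $(X',j)$-block.

As $H\to\infty$, the cost tends to $(1-\phi)\alpha$. Letting $\eta\downarrow0$ and $\alpha\downarrow P_m(X')$ proves (11).

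### C. Driving the Cost to Zero

We sweep through a family of comparison functions, a device borrowed from elliptic equations [16]. Define the convex cone
$$\mathcal K=\{X>0:X_j\le\tau X_i\text{ for all }i,j\}.$$
For $r>0$, put $F_r(X)=\sum_jX_j^r$ and $h^r=\nabla\ln F_r$, so that $h_m^r=rX_m^{r-1}/F_r$. Call $r$ *admissible* if
$$P_m(X)\,h_m^r(X)\le1\qquad\text{for all }m\text{ and all }X\in\mathcal K .$$
On $\mathcal K$, we have $P_m\le N\tau X_m/\gamma$ and $h_m^r\le r/X_m$. Hence $r_0=\gamma/(N\tau)$ is admissible.

Let $r\ge r_0$ be admissible, and fix $X\in\mathcal K$ and $m$. Define $Z$ by $Z_m=X_m$ and $Z_j=\tau X_m$ for $j\ne m$. Then $Z\in\mathcal K$ and $Z\ge X$. Divide the segment from $X$ to $Z$ into equal small steps $\Delta$, with successive points $X^0,X^1,\ldots$, all in $\mathcal K$.

Pass from $X^{i-1}$ to $X^i$ one coordinate at a time. At every intermediate point, $P_j$ is at most $P_j(X^i)\le1/h_j^r(X^i)$. For small enough steps, (11) therefore applies with $\theta=1/h_j^r(X^i)$. Using $1-z\le e^{-z}$, we obtain
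$$P_m(X^{i-1})\le P_m(X^i)\exp\big(-h^r(X^i)^T\Delta\big).$$
Chaining these bounds and refining the partition gives $P_m(X)\le P_m(Z)F_r(X)/F_r(Z)$.

Now $P_m(Z)\le X_m(1+M\tau/R)/\gamma$ and $F_r(Z)=X_m^r(1+M\tau^r)$. By (5),
$$P_m(X)\,h_m^r(X)\le\frac{r(1+M\tau/R)}{\gamma(1+M\tau^r)}\le\frac\Gamma\gamma<1 .\tag{12}$$

On $\mathcal K$, we have $X_j/X_m\ge1/\tau$, and therefore $h_m^{r+\epsilon}\le(1+\epsilon/r_0)\tau^\epsilon h_m^r$. Choose $\epsilon>0$, independently of $r$, so that this factor is at most $\gamma/\Gamma$. By (12), $r+\epsilon$ is admissible.

Thus arbitrarily large $r$ are admissible. Each gives $P_1(\mathbf 1)\le N/r$, so $P_1(\mathbf e_1)\le P_1(\mathbf 1)=0$.

### D. Closing the Cycle

Take an $(\mathbf e_1,1)$-block of cost $1/2$ and length $1/4$. Add a user $*$ of class $1$ and scale $1$, with $x_*(0)=3/4$ and $s_*=2Y$. Its arrivals and its service both total $1/4$. So $x_*$ stays in $[1/2,1]$ and returns to $3/4$.

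We have $C_{n1}x_*s_*\ge C_{n1}Y$ and $C_{n1}x_*\le(C\mathbf e_1)_n$. Hence (10) implies
$$\gamma\sum_kw_{nk}x_ks_k\ge\sum_kw_{nk}x_k,$$
where the sums now include $*$. This is (7), and periodic repetition completes the proof. ∎

## Appendix E: Proof of Theorem 2

### A. Stability for $\ell<\Gamma$

Take $V$ from Lemma 2 and a smooth probability density $\varphi$ with compact support in $(0,1)^K$. For $b\ge1$, define
$$V_b(x)=\int V(x+bz)\varphi(z)\,dz,\qquad D(x)=\mathbf 1^T\nabla V_b(x).$$
Constants in $O(\cdot)$ below do not depend on $b$ or $x$. We have $V_b\ge V$, $\nabla V_b\ge0$ and $d_0\le D=O(1)$. Integration by parts gives $\nabla^2V_b=O(1/b)$. Since $\sigma_n(x+bz)=\sigma_n(x)+O(b/\|x\|)$, averaging (6) gives
$$\nabla V_b(x)\ge\Gamma D(x)\,\sigma_n(x)-O(b/\|x\|)\,\mathbf 1 .$$

The queue increment is $A-\tilde S$, where $\tilde S=\min(S,Q+A)\ge0$. If $\tilde S_k\ne S_k$, then $Q_k<B$, so $\sigma_{nk}(Q)=O(1/\|Q\|)$. Consequently,
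$$\nabla V_b(Q)^T\tilde S\ge\Gamma D(Q)\,\sigma_{n(t)}(Q)^TS(t)-O(b/\|Q\|).$$
By (3) and the conditional independence of $n(t)$, the conditional mean of $\sigma_{n(t)}(Q)^TS(t)$ is at least $1/\ell$, for any $\rho(t)$. Taylor's formula now gives
$$\mathbb E[V_b(Q(t+1))-V_b(Q(t))\mid\mathcal F_t]\le-d_0\Big(\frac\Gamma\ell-1\Big)+O\Big(\frac1b\Big)+O\Big(\frac b{\|Q(t)\|}\Big).$$

Fix $b$ large. The drift is then uniformly negative outside a bounded set. The increments are bounded, and $V_b(x)$ is at least a positive multiple of $\|x\|$. The drift criterion gives stability.

### B. Instability for $\ell>\Gamma$

Apply Lemma 3 with some $\gamma\in(\Gamma,\ell)$. For small $\epsilon>0$ and real $t\ge1$, put
$$v=\frac{\ln t}{\epsilon},\qquad c=1+\epsilon\big(\epsilon+\max_{v'}\|x(v')\|\big),\qquad q(t)=\frac{\epsilon t}c\big(x(v)+\epsilon\mathbf 1\big).$$
Then $\dot q=[\epsilon(x+\epsilon\mathbf 1)+\mathbf 1-s]/c$. Hence $\hat s=\mathbf 1-\dot q$ is bounded and satisfies $\hat s(t)\ge s(v)/c\ge0$.

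Set $n^*(t)=n(v)$. The periodic path is bounded away from the origin. By (7) and uniform continuity, we can therefore fix $\epsilon$ and $\xi>0$ so that
$$\sigma_{n^*(t)}(q(t))^T\hat s(t)\ge1/\ell+\xi\quad\text{for almost every }t.\tag{13}$$
Moreover, $q(t)\ge(\epsilon^2t/c)\mathbf 1$. The number of breakpoints in $[T,2T]$ is bounded uniformly in $T$.

Define the channel by
$$\mathcal S(t)=\{\mathbf 1/\ell,\ \hat S(t)\},\qquad \hat S(t)=\int_t^{t+1}\hat s .$$
Its load is at most $\ell$. Start from $Q(t_0)=q(t_0)$, run (2) with targets $\mathbf e_{n^*(t)}$, and work on the event (8). Call a slot *exceptional* if it is irregular or contains a breakpoint. For large $t_0$, at most $2\zeta t$ slots before $t$ are exceptional.

We show by induction that no queue is ever truncated at zero and that every other slot uses $\hat S$. If this holds before slot $t$, then
$$\|Q(t)-q(t)\|\le(1+2B)\zeta t .$$
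For small $\zeta$ and large $t_0$, this gives $Q_k(t)>B$ for all $k$, so there is no truncation in slot $t$. If the slot is not exceptional, (13) also gives
$$\sigma_{n^*(t)}(Q(t))^T\hat S(t)\ge1/\ell+\xi-O(\zeta+1/t)>1/\ell .$$
The vector $\mathbf 1/\ell$ scores exactly $1/\ell$, so the prior selects $\hat S(t)$. This completes the induction, and every queue grows linearly on the event (8). ∎

## Appendix F: Proof of Theorem 3

### A. The System

Let $R\ge25^JN$ and $\ell>20/(NJ)$, and put $\mu=1/\ell$. For $1\le m\le N$ and $1\le j\le J$, user $(m,j)$ has class $m$ and scale $a_j=25^{-j}$.

The static rate set consists of $\mu\mathbf 1$ and vectors $s^{m,j}$. The vector $s^{m,j}$ serves $(m,j)$ at rate $2\mu$, serves each $(m,i)$ with $i<j$ at rate $\mu$, and serves nobody else.

Phase $i$ consists of the slots in $[4^{i/N},4^{(i+1)/N})$ and has target $n^*\equiv i\pmod N$. Let $t_0$ be a large power of $4$, and start from $Q(t_0)=t_0\mathbf 1$. Run (2) with these targets, and work on the event (8) with $\zeta$ small.

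Consider a phase that starts at $T$ and has target $n$. It ends by $2T$. It has at most $2T/N+1$ slots, since $4^{1/N}\le1+2/N$ for $N\ge2$. All backlogs during the phase are at most $3T$. Prior $n$ therefore has the following two strict preferences.

*(P1) If $Q_{n,j}\ge T/4$, then $s^{n,j}$ beats every $s^{n,j'}$ with $j'>j$.* Since $\sum_{j<i<j'}a_i+2a_{j'}\le2a_{j+1}$, the score difference is at least $\mu(a_jT/4-6a_{j+1}T)>0$.

*(P2) If $Q_{n,J}\ge T/4$, then $s^{n,J}$ beats $\mu\mathbf 1$ and every $s^{m,j}$ with $m\ne n$.* Its advantage on class $n$ is at least $\mu a_JT/4$. Since $\sum_ja_j<1/24$, the other classes contribute at most
$$\frac{2\mu(N-1)\cdot3T}{24R}<\frac{\mu a_JT}{4}$$
to any score.

### B. No Prior Finishes Its List

We prove by induction over phases that $Q_{n,J}\ge T/4$ throughout the phase. By (P2), this implies that its regular slots serve only class $n$.

Any earlier phase with target $n$ ended by $4^{-(N-1)/N}T\le T/2$. By the induction hypothesis, class $n$ received no service in regular slots between then and $T$. Let $D_j(t)$ be the service offered to $(n,j)$ in the regular slots of the current phase before $t$. For small $\zeta$ and large $t_0$, (8) gives
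$$Q_{n,j}(t)\ge T/2-O(\zeta T)-1-D_j(t)\ge9T/20-D_j(t).\tag{14}$$
If $T/2<t_0$, the initial backlog supplies the same bound.

Suppose that $Q_{n,J}(t)<T/4$ in some slot of the phase, and take the first such $t$. By (P2), all earlier regular slots of the phase use vectors $s^{n,j}$. By (14), $D_J(t)>T/5$. Hence $s^{n,J}$ was used in more than $T/(10\mu)$ of these slots.

For $j<J$, consider the first regular slot of the phase that uses an index greater than $j$. By (P1), $Q_{n,j}<T/4$ in that slot, so $D_j>T/5$ by (14). All of this service came from $s^{n,j}$. Hence $s^{n,j}$ was also used in more than $T/(10\mu)$ slots.

The phase therefore has more than $J\ell T/10$ slots. Since $J\ell/10>2/N$, this is impossible for large $t_0$. The induction is complete, and $\|Q(t)\|\ge T/4\ge t/8$ for all $t$. Thus $\Gamma_{\rm st}\le20/(NJ)$.

### C. The Order Bounds

Theorem 2 gives $\Gamma\le\Gamma_{\rm st}$. For $y\ge0$, we have $e^y-1\le ye^y\le e^{2y}-1$. Hence $\frac12\ln(1+z)\le W(z)\le\ln(1+z)$, which gives the stated lower bound on $\Gamma$.

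If $R\ge25N$, take $J=\lfloor\log_{25}(R/N)\rfloor$. This is at least a universal positive multiple of $\ln(1+R/N)$, which gives the upper bound. If $R<25N$, the static example of Theorem 1 with uniform probabilities gives
$$\Gamma_{\rm st}\le\frac1N+\frac1R\le\frac{26}R\le\frac{26}{N\ln(1+R/N)} .\qquad∎$$
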